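# Speed and Direction in Periodic Persistent Monitoring of Targets with Uncertain States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic monitoring trajectory can be executed at different speeds, and in either direction, without changing the share of sensing that each target receives. We ask how these two choices affect the steady state mean squared error of the Kalman–Bucy filters. For targets that decouple into scalar modes, we prove that a faster execution never increases the error. A drift matrix has this property for all noise and sensor matrices if and only if it is a multiple of the identity. If the targets decouple and no mode is unstable, reversing the trajectory changes the cost by a factor of at most $5/4$. This constant is sharp already for one agent and two isolated targets. In contrast, the effect of reversal is unbounded for every target with an unstable mode. For stable targets with coupled modes, we give bounds that do not depend on the sensors or the trajectory. With symmetric drift and isotropic process noise, they are $2$ for speed and $3$ for reversal, in every dimension.

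## I. Introduction

In persistent monitoring, mobile agents repeatedly visit targets whose states evolve randomly, in order to keep the estimation error small. Pinto, Andersson, Hendrickx and Cassandras [1] describe a periodic solution by closed curves in normalized time, together with a separate period $T$. They initialize the curves from traveling salesman cycles and optimize them, along with $T$, by gradient descent.

This description raises two questions. *Does running the same curves faster always reduce the estimation error? How much can it matter in which direction they are run?* Neither operation changes the distribution of the sensing power received by a target. Reversal also preserves the control effort, the speeds, and the lengths of all visits and gaps, so a salesman cycle gives no indication of the better orientation.

The closest results on speed in estimation concern limits or particular schedules. Le Ny, Feron and Dahleh [3] give a lower bound that periodic switching approaches as $T\to0$, but this does not order two positive periods. For a minimax cost, [2] proves unimodality in the period for scalar targets visited once per cycle. There the travel times are held fixed, so the shape of the schedule changes with the period.

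Monotonicity in a time scale is known for spectral quantities. Examples are principal eigenvalues of periodic parabolic operators [4] and of symmetric cooperative systems [5], and eigenvalue moments of Schrödinger operators [6]. The scalar Riccati equation does reduce to Hill's equation. However, the mean estimation error is not determined by the spectrum of that equation, since reversal preserves the spectrum and, as we show, changes the error.

Concerning direction, Duncan's theorem [7] implies that causal and anticausal errors agree at constant signal to noise ratio [8]. When this ratio varies, the theorem only equates the errors weighted by it. That gives no information about the times when a target is not observed. A single jump in the ratio is studied in [9], and [10] shows that prediction errors of stationary vector processes can depend on the direction of time. We are not aware of an earlier comparison of unweighted errors that holds for all sensing profiles.

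Call a target *modal* if its filter decouples into scalar filters. Our results are as follows.

1. For modal targets, the error is nondecreasing in $T$ (Prop. 1). Multiples of the identity are the only drift matrices for which this holds with all noise and sensor matrices (Prop. 2).
2. For modal targets without unstable modes, reversal changes the cost by at most the sharp factor $5/4$. For a scalar target that is not unstable, we also find the sharp constants for all moments of order at least one and for the peak variance (Props. 3 and 4).
3. For every target with an unstable mode, reversal can increase the error by an arbitrarily large factor (Prop. 5).
4. For stable targets with coupled modes, both effects are bounded in terms of the drift and process noise alone (Prop. 6).

Section II gives the model. Sections III and IV study speed and direction, respectively. Section V treats coupled modes, and Section VI concludes.

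## II. Problem Formulation

We use the model of [1]. Target $i=1,\dots,M$ is located at $c_i$ and has a state with dynamics $\dot\phi_i=A_i\phi_i+w_i$, where $w_i$ is white noise of intensity $Q_i$. It is observed through a matrix $H_i$, in white noise of intensity $R_i\succ0$. We set $G_i=H_i^\top R_i^{-1}H_i$.

**Assumption 1.** Each pair $(A_i,H_i)$ is detectable.

**Assumption 2.** Each $Q_i$ is positive definite.

Let $\tau=t/T$ be normalized time. The agents follow Lipschitz, $1$-periodic curves $s=(s_1,\dots,s_N)$. With sensing radii $\rho_{ij}$, target $i$ receives the sensing power
$$\eta_i(\tau)=\sum_{j=1}^N\max\Big\{0,\,1-\frac{\|s_j(\tau)-c_i\|}{\rho_{ij}}\Big\}.$$
We call $s$ a *patrol* if no $\eta_i$ vanishes identically. The steady state covariance of target $i$ is the positive definite periodic solution of
$$\dot\Omega_i=T\big(A_i\Omega_i+\Omega_iA_i^\top+Q_i-\eta_i\Omega_iG_i\Omega_i\big).\tag{1}$$
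Writing $\langle\cdot\rangle$ for the mean over a period, the error and the cost are
$$E(s,T)=\sum_i\langle\operatorname{tr}\Omega_i\rangle,\qquad J(s,T)=E(s,T)+\frac{\beta}{T^2}\sum_j\langle\|\dot s_j\|^2\rangle,\quad\beta\ge0.$$
The *reversed patrol* is $\tilde s(\tau)=s(-\tau)$. For the Fourier curves of [1], reversal changes the sign of all sine coefficients. We drop the index $i$ when a single target is considered. Dots denote derivatives in $\tau$, unless we say that physical time is used.

Our upper bounds only use that $\eta_i$ is continuous and nonnegative. For the examples, note that one agent produces any Lipschitz profile $\eta$ with values in $[0,1]$ by following
$$s(\tau)=c+\rho\,(1-\eta(\tau))\,e,\qquad \|e\|=1.\tag{2}$$

We need the following standard facts.

**Lemma 1.** Let $V\succeq0$ be continuous and periodic, and consider, in physical time,
$$\dot\Omega=\mathcal R(\Omega):=A\Omega+\Omega A^\top+Q-\Omega V\Omega .$$

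(a) Suppose $Q\succ0$ and the periodic pair $(A,V^{1/2})$ is detectable. Then there is a unique positive semidefinite periodic solution. It is positive definite, it attracts all solutions with positive definite initial value, and $A-\Omega V$ is exponentially stable. Detectability holds if $V=\eta G$ with $\eta\not\equiv0$ and $(A,H)$ detectable. It also holds if $A=0$ and $\langle V\rangle\succ0$.

(b) A periodic solution with $A-\Omega V$ exponentially stable continues smoothly under small changes of $A$, $Q$, $V$ and the period, even if $Q$ is singular.

(c) If $\dot{\hat\Omega}\succeq\mathcal R(\hat\Omega)$ and $\Omega(0)\preceq\hat\Omega(0)$, then $\Omega(t)\preceq\hat\Omega(t)$ for $t\ge0$.

*Proof.* For (a), see [11], [12] and [1, Prop. 2]. For (b), the derivative of the period map at the fixed point is $\Delta\mapsto\Psi\Delta\Psi^\top$, where $\Psi$ has spectral radius less than one. The implicit function theorem therefore applies. For (c), the difference $\Delta=\hat\Omega-\Omega$ satisfies $\dot\Delta\succeq\bar A\Delta+\Delta\bar A^\top$ with $\bar A=A-\frac12(\hat\Omega+\Omega)V$. ∎

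A target is *modal* if there is an invertible real $U$ such that $U^{-1}AU$, $U^{-1}QU^{-\top}$ and $U^\top GU$ are diagonal. Then $\Omega=U\operatorname{diag}(x_1,\dots,x_n)U^\top$, and each *mode* solves a scalar equation
$$\dot x=T\,(q+2ax-g\eta x^2),\qquad q>0,\quad g\ge0.\tag{3}$$
In particular, $\operatorname{tr}\Omega$ is a fixed positive combination of the modes.

Scalar targets are modal. So are targets with $A=aI$ and arbitrary $Q,H,R$, as one sees by diagonalizing $Q^{1/2}GQ^{1/2}$. All targets simulated in [1] are also modal, because they have symmetric $A$ and $Q=G=I$.

## III. Changing the Speed of a Patrol

### A. Modal Targets

Two solutions of (3) with different periods generally cross, so the comparison principle does not order them. We instead use a linear combination of the two equations in which $\eta$ cancels. The device is related to resolvent estimates for accretive operators [13].

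**Proposition 1.** Let $x_1,x_2$ be the steady states of (3) for the same $\eta$ and periods $T_1<T_2$. For every convex $C^1$ function $\Phi$ on $(0,\infty)$ with $\Phi'>0$,
$$\langle\Phi(x_1)\rangle\le\langle\Phi(x_2)\rangle,$$
with equality only if $g\eta$ is constant. Also, $\max x_1\le\max x_2$.

Consequently, if all targets are modal, then $E(s,T)$ is nondecreasing in $T$. It is strictly increasing unless every $\eta_iG_i$ is constant.

*Proof.* The functions $w_j=1/x_j$ satisfy
$$\dot w_j=T_j\big(g\eta-f(w_j)\big),\qquad f(w)=2aw+qw^2 .$$
At a minimum of $w_j$ we have $f(w_j)=g\eta\ge0$, so $2a+qw_j\ge0$ there. Hence $f'(w)\ge qw>0$ on the smallest interval $\mathcal I$ containing the ranges of $w_1$ and $w_2$. The function
$$\psi(w)=-\frac{\Phi'(1/w)}{w^2f'(w)}$$
is therefore strictly increasing on $\mathcal I$, and $\frac{d}{dw}\Phi(1/w)=\psi(w)f'(w)$. Extend $\psi$ to a continuous, strictly increasing function on $\mathbb R$. Define
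$$h=w_1+\frac{T_1}{T_2-T_1}(w_1-w_2),\qquad\text{so that}\qquad \dot h=\frac{T_1T_2}{T_2-T_1}\big(f(w_2)-f(w_1)\big).$$
Since $h$ is periodic, $\langle\psi(h)(f(w_2)-f(w_1))\rangle=0$. It follows that
$$\langle\Phi(x_2)-\Phi(x_1)\rangle=\Big\langle\int_{w_1}^{w_2}\big(\psi(w)-\psi(h)\big)f'(w)\,dw\Big\rangle .$$
By construction, $w_1$ lies between $h$ and $w_2$. Thus the inner integral is positive whenever $w_1\ne w_2$. If $w_1\equiv w_2$, the two equations force $\dot w_1=0$, and $g\eta$ is constant.

For the maxima, take $\Phi(x)=x^k$, take $k$-th roots, and let $k\to\infty$. For $E$, take $\Phi(x)=x$ and sum over the modes. ∎

When $E$ is strictly increasing and $\beta=0$, every admissible decrease of $T$ lowers the cost. So there is no local minimizer of this kind without a speed bound.

### B. Drift Matrices for Which Speed Always Helps

Oscillatory targets can be sampled at a bad frequency, so some restriction in Prop. 1 is expected. In fact, monotonicity already fails for the constant velocity tracking model.

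**Lemma 2.** Let $A_0=\begin{bmatrix}0&2\\0&0\end{bmatrix}$ and $G_0=\begin{bmatrix}2&2\\2&2\end{bmatrix}$. There are $Q_0\succ0$ and $\delta\in(0,1)$ such that, for $\eta=\frac12(1+\delta\cos2\pi\tau)$, the steady state value of $\langle\Omega_{22}\rangle$ is strictly larger at $T=\pi$ than at $T=\sqrt2\,\pi$.

*Proof.* See the Appendix. ∎

This example can be embedded in any drift that is not a multiple of the identity.

**Proposition 2.** Consider one target with drift $A\in\mathbb R^{n\times n}$. The error $E(s,T)$ is nondecreasing in $T$ for every patrol and all $Q,H,R$ satisfying Assumptions 1 and 2 if and only if $A=aI$ for some $a\in\mathbb R$. For any other $A$, there is a counterexample with one agent following a Fourier curve with a single harmonic.

*Proof.* Sufficiency follows from Prop. 1. If $A$ is not a multiple of $I$, some unit vector $e_2$ is not an eigenvector. We can then choose an orthonormal basis in which $Ae_2=\lambda e_2+\alpha e_1$ with $\alpha>0$. Let
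$$D=\operatorname{diag}(1,m,1,\dots,1),\qquad\theta=m\alpha/2,\qquad A_m=\theta^{-1}D^{-1}AD .$$
Then $A_m\to A_0\oplus0$ as $m\to\infty$.

Take $\eta$ from Lemma 2, and put $\hat Q=Q_0\oplus I$ and $\hat G=G_0\oplus I$. For large $m$ the pair $(A_m,\hat G^{1/2})$ is detectable. Let $\hat\Omega$ be the steady state for the data $(A_m,\hat Q,\hat G,T)$. Substitution in (1) shows that $D\hat\Omega D$ is the steady state for
$$\big(A,\ \theta D\hat QD,\ \theta D^{-1}\hat GD^{-1},\ T/\theta\big).$$
By Lemma 1(b), $m^{-2}\langle\operatorname{tr}D\hat\Omega D\rangle$ converges to the quantity $\langle\Omega_{22}\rangle$ of Lemma 2. For large $m$, the error at period $\pi/\theta$ therefore exceeds the error at period $\sqrt2\,\pi/\theta$.

The sensor matrix is realized by taking $H$ to be its square root and $R=I$. The profile is realized by (2). ∎

## IV. Reversing the Direction of a Patrol

### A. Upper Bounds

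Let $x$ be the steady state of (3). Let $y(\tau)$ be the steady state variance under the reversed patrol, evaluated at $-\tau$. Then
$$\dot y=-T\,(q+2ay-g\eta y^2).\tag{4}$$
For $k\ge0$, define
$$F_k(r)=r^{k+2}+(1-r)(1+r)^{k+1},\qquad\kappa_k=\max_{0\le r\le1}F_k(r).$$
We have $F_0=1$, $F_1=1+r-r^2$ and $F_2=1+2r-2r^3$. Hence $\kappa_1=5/4$ and $\kappa_2=1+4/(3\sqrt3)$.

The next proof uses a special function of the two variances, in the spirit of Burkholder's method for sharp inequalities [14].

**Proposition 3.** For every $a\in\mathbb R$,
$$\langle x\rangle=\frac54\langle y\rangle+\frac{a}{2q}\langle y^2\rangle-\frac gq\Big\langle\eta\,y\Big(x-\frac y2\Big)^2\Big\rangle.\tag{5}$$
If $a\le0$, then
$$\langle x^k\rangle\le\kappa_k\langle y^k\rangle\quad\text{for all real }k\ge1,\qquad\max x\le2\max y.\tag{6}$$
Consequently, if all targets are modal and no $A_i$ has a positive eigenvalue, then every patrol satisfies
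$$\tfrac45\,J(s,T)\le J(\tilde s,T)\le\tfrac54\,J(s,T).\tag{7}$$

*Proof.* Fix $k\ge1$, put $r=x/y$, and let
$$\mathcal V=\frac{x^{k+1}+\kappa_ky^{k+1}-(x+y)^{k+1}}{k+1}.$$
Equations (3) and (4) give $\dot x+\dot y=T(x-y)\big(2a-g\eta(x+y)\big)$. Therefore
$$\frac{\dot{\mathcal V}}T=q\,(x^k-\kappa_ky^k)-2a\,y^{k+1}\big(\kappa_k-F_{k-1}(r)\big)+g\eta\,y^{k+2}\big(\kappa_k-F_k(r)\big).\tag{8}$$
The left side has mean zero. For $k=1$ we have $\kappa_1-F_0=\frac14$ and $\kappa_1-F_1=(r-\frac12)^2$, which proves (5).

For (6), it suffices to show that $F_{k-1}(r)$ and $F_k(r)$ are at most $\kappa_k$ for all $r\ge0$. On $[0,1]$ this follows from
$$F_k(r)-F_{k-1}(r)=r(1-r)\big[(1+r)^k-r^k\big]\ge0 .$$
For $r\ge1$ and any $m\ge0$, differentiation gives
$$F_m'(r)=(m+2)r^{m+1}\big(1-e^{\varphi(1/r)}\big),\qquad\varphi(u)=m\log(1+u)+\log\Big(1-\frac{mu}{m+2}\Big).$$
The function $\varphi$ is concave, $\varphi(0)=0$, and $\varphi(1)=m\log2-\log(1+m/2)\ge0$. So $\varphi\ge0$ on $[0,1]$, and $F_m(r)\le F_m(1)=1\le\kappa_k$ for $r\ge1$. Averaging (8) now gives the moment bound.

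Since $\kappa_k\le1+2^{k+1}$, taking $k$-th roots and letting $k\to\infty$ gives the bound on the maxima.

Finally, sum the case $k=1$ over all modes. The control effort is invariant under reversal, and the roles of $s$ and $\tilde s$ can be exchanged. This proves (7). ∎

The bound holds target by target. If no target is shared, the agents may therefore be reversed independently of each other.

### B. Sharpness

For $a=0$, equality in (5) requires $x=y/2$ whenever the target is being sensed. This leads to a visit that begins with a nearly perfect measurement and then fades like $\tau^{-2}$. The reverse of this visit, a gradual approach followed by an abrupt departure, is the better direction.

**Proposition 4.** For a scalar target with $a=0$ and $g>0$, none of the constants in (6) can be lowered.

Moreover, consider one agent and two identical such targets on a line, with disjoint closed sensing regions. For every $\beta\ge0$ and every positive speed bound, the supremum of $J(s,T)/J(\tilde s,T)$ over admissible patrols and periods is $5/4$.

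*Proof.* Divide the variances by $qT$ and put $v=qgT^2\eta$. Equations (3) and (4) become
$$\dot x=1-vx^2,\qquad\dot y=-1+vy^2 .$$
By (2), any nonzero Lipschitz periodic $v\ge0$ is realized once $T$ is large enough.

Fix $r\in(0,1)$, and define on $(0,1)$
$$v_*=\frac{r}{(1-r)^2\tau^2}\,\mathbf 1_{\{\tau<r\}},\qquad x_*=\max\{(1-r)\tau,\ \tau-r^2\},\qquad y_*=\min\Big\{\frac{1-r}r\tau,\ 1-\tau\Big\}.$$
These functions satisfy both equations. Direct integration gives
$$\int_0^1y_*^k=\frac{(1-r)^k}{k+1},\qquad\int_0^1x_*^k=\frac{(1-r)^k}{k+1}F_k(r),\qquad\frac{\sup x_*}{\sup y_*}=1+r.\tag{9}$$

Choose nonzero Lipschitz functions $v_n\ge0$, compactly supported in $(0,r)$, that increase to $v_*$. Extend them periodically, and let $x_n,y_n$ be the steady states. For $\sigma<\tau$,
$$\max\{x_n(\tau),\,y_n(\sigma)\}\le\tau-\sigma+\Big(\int_\sigma^\tau v_n\Big)^{-1}.\tag{10}$$
Indeed, $z(t)=x_n(t)-(t-\sigma)$ is nonincreasing and satisfies $\dot z\le-v_nz^2$ while it is positive. The argument for $y_n$ is the same in reverse time.

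For each $\delta>0$ we have $\int_0^\delta v_n\to\infty$. By (10), $\limsup x_n(\delta)\le\delta$ and $y_n(1)=y_n(0)\to0$. Subtracting the differential equations gives
$$|x_n-x_*|(\tau)\le|x_n-x_*|(\delta)+\int_0^1(v_*-v_n)x_*^2\quad\text{for }\delta\le\tau\le1,$$
$$|y_n-y_*|(\tau)\le y_n(1)+\int_0^1(v_*-v_n)y_*^2\quad\text{for }0\le\tau\le1.$$
Both integrals tend to zero, because $v_*x_*^2$ and $v_*y_*^2$ are bounded. Hence $y_n\to y_*$ uniformly and $x_n\to x_*$ pointwise on $(0,1]$. The $x_n$ are uniformly bounded, since $x_n\le x_n(1)+1$ on $[0,1]$.

The ratios in (9) are thus approached. For $k\ge1$, the maximum of $F_k$ on $[0,1]$ is attained in the interior, because $F_k(0)=F_k(1)=1$ and $F_k'(0)=k$. Choosing $r$ to be a maximizer proves that $\kappa_k$ is sharp. Letting $r\to1$ proves that $2$ is sharp.

For $k=1$ the maximizer is $r=1/2$, so the visit occupies less than half of the period. Give the first target the profile $v_n(\tau)$ and the second the profile $v_n(\tau-1/2)$. The agent realizes each profile by (2), on the side facing the other target. It crosses the region without sensing during the two remaining time intervals.

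For fixed $n$ and $T\to\infty$, the physical speed is $O(1/T)$ and the control effort is $O(T^{-2})$. The errors in the two directions are $2qT\langle x_n\rangle$ and $2qT\langle y_n\rangle$. Letting $T\to\infty$ and then $n\to\infty$ gives the ratio $5/4$. ∎

### C. Unstable Targets

For an unstable mode, (5) still gives $\langle x\rangle\le\frac54\langle y\rangle+\frac a{2q}\langle y^2\rangle$. The quadratic term cannot be replaced by a linear one. The reason is that a gap amplifies the uncertainty present at its beginning, so it is much more harmful after weak sensing than before it. The next result does not require the target to be modal.

**Proposition 5.** Consider one agent and one target whose drift has an eigenvalue with real part $a>0$. Under any positive speed bound, $E(\tilde s,T)/E(s,T)$ is unbounded over admissible patrols and periods.

*Proof.* We use physical time. Let $P\succ0$ be the steady state for $\eta\equiv1$, so that $AP+PA^\top+Q=PGP$. Choose $\nu>0$ with $PGP\preceq\nu P$.

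Let $\eta$ equal $1$ for a time $\ell$, then $0$ for a time $L\ge1$, and then $\varepsilon$ for a time $\ell$. Join consecutive phases by affine ramps of a fixed duration $d$, long enough for (2) to respect the speed bound. Set
$$\varepsilon=\tfrac12e^{-\nu(L+2d)},\qquad\ell=C_0\big(1+\log(1/\varepsilon)\big),$$
where $C_0\ge1/(2a)$ is a large constant depending only on the target. The period is $T=O(L)$.

We first bound the error for this patrol. While $\eta\ge\varepsilon$, the constant matrix $P/\varepsilon$ satisfies the differential inequality in Lemma 1(c). While $\eta=1$, we have
$$\Omega(t)-P\preceq e^{A_ct}(\Omega(0)-P)e^{A_c^\top t},$$
where $A_c=A-PG$ is Hurwitz. Thus, for large $C_0$, the first phase takes $\Omega\preceq P/\varepsilon$ to $\Omega\preceq2P$.

Next, $2e^{\nu t}P$ satisfies the inequality in Lemma 1(c) for any $\eta\ge0$. So $\Omega\preceq P/\varepsilon$ throughout the gap and its two ramps. For the rest of the period, $\eta\ge\varepsilon$. The bound $\Omega\preceq P/\varepsilon$ therefore persists, and Lemma 1(a) gives
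$$E(s,T)\le\operatorname{tr}P/\varepsilon .$$

Now consider the reversed patrol. Let $\xi$ be a complex unit eigenvector for the unstable eigenvalue, and put $w=\xi^*\Omega^{-1}\xi$. The equation for $\Omega^{-1}$ gives
$$\dot w\le-2aw+\eta\|G\|.$$
In steady state, $w\le\|G\|/(2a)$. At the end of the weak phase, $w\le\varepsilon\|G\|/a$, and this remains true during the ramp that follows. The gap comes next. During its last unit of time,
$$\operatorname{tr}\Omega\ge\frac1w\ge\frac{a\,e^{2a(L-1)}}{\varepsilon\|G\|}.$$
Hence
$$\frac{E(\tilde s,T)}{E(s,T)}\ge\frac{a\,e^{2a(L-1)}}{T\,\|G\|\operatorname{tr}P},$$
which tends to infinity with $L$. ∎

The drift matrix simulated in [1] has determinant $-0.02$ and hence one unstable mode. Both Prop. 1 and Prop. 5 apply to it.

## V. Targets with Coupled Modes

### A. Brownian Targets with Matrix-Valued Sensing

We will compare a stable target with a Brownian target that has an additional fictitious sensor. Let $V(\tau)\succeq0$ be continuous and $1$-periodic, with $\langle V\rangle\succ0$. Its values need not commute. Let $X$ and $Y$ be the positive definite periodic solutions of
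$$\dot X=T(I-XVX),\qquad\dot Y=-T(I-YVY).\tag{11}$$

**Lemma 3.** The mean $\langle\operatorname{tr}X\rangle$ is nondecreasing in $T$.

*Proof.* The inverse $\Lambda=X^{-1}$ satisfies $\dot\Lambda=T(V-\Lambda^2)$ and is smooth in $T$ by Lemma 1(b). The periodic matrix $K=\Lambda-T\partial_T\Lambda$ then satisfies
$$\dot K=T(2\Lambda^2-\Lambda K-K\Lambda).$$
This is an exponentially stable Lyapunov equation with positive definite forcing, so $K\succ0$. Averaging the derivative of $\operatorname{tr}K^{-2}$ gives
$$\langle\operatorname{tr}(K^{-3}\Lambda^2-K^{-2}\Lambda)\rangle=0 .$$
Since $T\partial_T\operatorname{tr}X=\operatorname{tr}\Lambda^{-2}(K-\Lambda)$, we obtain
$$T\partial_T\langle\operatorname{tr}X\rangle=\big\langle\operatorname{tr}\big(\Lambda^{-2}K-\Lambda^{-1}+K^{-3}\Lambda^2-K^{-2}\Lambda\big)\big\rangle .$$
As in the proof of Klein's trace inequality, expand in orthonormal eigenvectors, with $\Lambda u_i=\lambda_iu_i$ and $Kv_j=k_jv_j$. The trace on the right equals
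$$\sum_{i,j}(u_i^\top v_j)^2\,\frac{(k_j-\lambda_i)(k_j^3-\lambda_i^3)}{\lambda_i^2k_j^3}\ge0.\qquad∎$$

The matrix $S=(X^{-1}+Y^{-1})^{-1}$ is the smoothing covariance given by the two-filter formula [15]. It is symmetric in the two directions, which makes it a useful intermediary.

**Lemma 4.** Both $\langle\operatorname{tr}X\rangle$ and $\langle\operatorname{tr}Y\rangle$ lie between $2\langle\operatorname{tr}S\rangle$ and $3\langle\operatorname{tr}S\rangle$. In particular, $\langle\operatorname{tr}Y\rangle\le\frac32\langle\operatorname{tr}X\rangle$.

*Proof.* We use physical time. Put $\Lambda=X^{-1}$ and $\Lambda_-=Y^{-1}$. Then $\dot\Lambda+\dot\Lambda_-=\Lambda_-^2-\Lambda^2$, and $\Lambda^2-\Lambda_-^2=\Lambda S^{-1}-S^{-1}\Lambda_-$. Hence
$$\dot S=S\Lambda-\Lambda_-S=S\Lambda+\Lambda S-I .$$
It follows that
$$\frac d{dt}\operatorname{tr}(XS)=3\operatorname{tr}S-\operatorname{tr}X-\operatorname{tr}(SXVX),$$
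$$\frac d{dt}\operatorname{tr}S^2=4\operatorname{tr}(S\Lambda S)-2\operatorname{tr}S .$$
Since $\operatorname{tr}(SXVX)\ge0$, averaging the first identity gives the upper bound. Averaging the second gives
$$0\le\big\langle\operatorname{tr}\,(X-2S)\Lambda(X-2S)\big\rangle=\langle\operatorname{tr}X\rangle-2\langle\operatorname{tr}S\rangle .$$
Reversing time exchanges $X$ and $Y$. ∎

Both constants relative to $S$ are sharp. Constant $V$ gives $2$. The profiles of Prop. 4 approach $3$ as $r\to0$, since then $x_*\to\tau$ and $y_*\to1-\tau$.

### B. Stable Targets

Let $B=Q^{-1/2}AQ^{1/2}$, and let $\chi=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. If $B$ is symmetric and negative semidefinite, set $\mu=1$. If $A$ is Hurwitz, set
$$\mu=\sup_{\omega\in\mathbb R}\left\|\begin{bmatrix}\mathrm i\omega I\\B\end{bmatrix}(\mathrm i\omega I-B)^{-1}\right\|^2\in[1,\infty).$$
The two definitions agree when both apply.

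**Proposition 6.** Consider a target for which $A$ is Hurwitz, or $B$ is symmetric and negative semidefinite. For every patrol and all $T_1\le T_2$, its error satisfies
$$E(s,T_1)\le2\mu\chi\,E(s,T_2),\qquad E(\tilde s,T_1)\le3\mu\chi\,E(s,T_2).$$
The constants do not depend on $H$, $R$ or the number of agents. If $A=A^\top\preceq0$ and $Q=qI$, they are $2$ and $3$ in every dimension.

*Proof.* We use physical time. The matrix $W=Q^{1/2}\Omega^{-1}Q^{1/2}$ satisfies
$$\dot W=\eta\hat G-WB-B^\top W-W^2,\qquad\hat G=Q^{1/2}GQ^{1/2}.$$
We use the minimum energy interpretation of the filter [16]:
$$\xi^\top W(t)\xi=\min_{\phi(t)=\xi}\int_{-\infty}^t\Big(\|\dot\phi-B\phi\|^2+\eta\,\phi^\top\hat G\phi\Big),\tag{12}$$
where $\phi$ ranges over the Sobolev space $H^1(-\infty,t)$. To verify it, put $u=\dot\phi-B\phi$ and integrate
$$\frac d{dt}\,\phi^\top W\phi=\|u\|^2+\eta\,\phi^\top\hat G\phi-\|u-W\phi\|^2 .$$
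Equality in (12) is attained when $u=W\phi$. That solution decays exponentially in backward time, because the derivative above is then at least $\|W\phi\|^2$.

Now take $V=B^\top B+\eta\hat G$ in (11). Assumption 1 gives $\langle V\rangle\succ0$. The same calculation shows that $\xi^\top X^{-1}(t)\xi$ is given by (12) with $\|\dot\phi-B\phi\|^2$ replaced by $\|\dot\phi\|^2+\|B\phi\|^2$. We claim that
$$\frac12\int_{-\infty}^t\|\dot\phi-B\phi\|^2\le\int_{-\infty}^t\big(\|\dot\phi\|^2+\|B\phi\|^2\big)\le\mu\int_{-\infty}^t\|\dot\phi-B\phi\|^2.\tag{13}$$
The first inequality holds pointwise. For symmetric $B\preceq0$, the second holds because the cross term integrates to $-\phi(t)^\top B\phi(t)\ge0$. For Hurwitz $B$, extend $\phi$ beyond $t$ by solving $\dot\phi=B\phi$, and apply Plancherel's theorem.

From (12) and (13) we get $\frac12X\preceq W^{-1}\preceq\mu X$. Therefore
$$\tfrac12\lambda_{\min}(Q)\langle\operatorname{tr}X\rangle\le E(s,T)\le\mu\lambda_{\max}(Q)\langle\operatorname{tr}X\rangle .$$
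The same bounds hold for $\tilde s$ with $Y$ in place of $X$. As a function of $\tau$, the matrix $V$ does not depend on $T$. Lemmas 3 and 4 now give the two claims. ∎

Some dependence on the drift is necessary, because of pathological sampling [17]. Take
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Q=I,\qquad G=\frac{e_1e_1^\top}{\varepsilon},\qquad\eta(\tau)=\max\Big\{0,\,1-\frac{\operatorname{dist}(\tau,\mathbb Z)}\varepsilon\Big\}.$$
The derivation of (12) does not use stability, so it applies here. For $T=\pi$, the test function $\phi(\sigma)=e^{\sqrt\varepsilon(\sigma-t)}(\sin\sigma,\cos\sigma)^\top$ has energy $O(\sqrt\varepsilon)$. The error therefore diverges as $\varepsilon\to0$.

For $T=3\pi/2$, consecutive visits measure nearly orthogonal components of $\xi$. On $[t-3T,t]$ we have $\phi(\sigma)=e^{A(\sigma-t)}\xi+O(\|u\|_{L^2})$, so (12) is at least a fixed positive multiple of $\|\xi\|^2$. The error at this slower speed stays bounded. By Lemma 1(b), arbitrarily large ratios persist when sufficiently small damping is added.

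## VI. Conclusion and Future Work

We have compared executions of a fixed patrol at different speeds and in opposite directions. For modal targets, a higher speed never increases the estimation error. If no mode is unstable, the orientation left open by a salesman cycle affects the cost by at most 25%, and this figure cannot be improved over all patrols. With an unstable mode there is no such bound, so both orientations should be evaluated. For stable coupled targets, both effects are bounded independently of the sensors.

Two questions remain open. First, we do not know the best constants in Prop. 6. For symmetric $A\preceq0$ and $Q=qI$, our results place the worst reversal factor between $5/4$ and $3$. Second, the patrols in Props. 4 and 5 are built to make the direction matter and are not claimed to be optimal. The effect of reversing an optimal patrol may be smaller.

## Appendix: Proof of Lemma 2

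We use physical time, with $\omega=2\pi/T$. Put $G=G_0/2$, so that the sensing matrix is $(1+\delta\cos\omega t)G$. Start with the singular noise matrix $Q=bb^\top$, where $b=(1,-1)^\top$.

We have $A_0+A_0^\top+Q=G$, and $A_0-G$ is Hurwitz. Thus $\Omega=I$ is a stabilizing solution at $\delta=0$. By Lemma 1(b), it continues smoothly in $\delta$ and $Q$.

Write $\Omega^{-1}=I+Z$ and $C=A_0+Q=\begin{bmatrix}1&1\\-1&1\end{bmatrix}$. Then
$$\dot Z=\delta G\cos\omega t-ZC-C^\top Z-ZQZ .$$
Expand $Z=\delta Z_1+\delta^2Z_2+O(\delta^3)$. The first-order term is $Z_1=\operatorname{Re}(\Gamma e^{\mathrm i\omega t})$, where $\mathrm i\omega\Gamma+\Gamma C+C^\top\Gamma=G$. With $z=2+\mathrm i\omega$, the solution is
$$\Gamma=\frac1{z(z^2+4)}\begin{bmatrix}z^2+2z+4&z^2\\z^2&z^2-2z+4\end{bmatrix}.$$
Averaging the second-order equation gives
$$\langle Z_2\rangle C+C^\top\langle Z_2\rangle=-\langle Z_1QZ_1\rangle .$$
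The matrix $\Pi=\frac14e_2e_2^\top+\frac18bb^\top$ satisfies $C\Pi+\Pi C^\top=e_2e_2^\top$. Hence $\langle Z_2\rangle_{22}=-\langle\operatorname{tr}\Pi Z_1QZ_1\rangle$.

Since $\Omega=I-Z+Z^2+O(\delta^3)$ and $\langle Z_1\rangle=0$, we obtain
$$\langle\Omega_{22}\rangle=1+\frac{\delta^2}2\,\zeta(\omega)+O(\delta^3),$$
where
$$\zeta(\omega)=\|\Gamma e_2\|^2+\tfrac14|b^\top\Gamma e_2|^2+\tfrac18|b^\top\Gamma b|^2 .$$
The three terms have the common denominator $|z(z^2+4)|^2=(\omega^2+4)(\omega^4+64)$. Their numerators are $2\omega^4+4\omega^2+32$, $\omega^2$ and $8$. Therefore
$$\zeta(\omega)=\frac{2\omega^4+5\omega^2+40}{(\omega^2+4)(\omega^4+64)},\qquad\zeta(2)=\frac{23}{160}>\frac{29}{204}=\zeta(\sqrt2).$$
The frequencies $2$ and $\sqrt2$ correspond to $T=\pi$ and $T=\sqrt2\,\pi$. So the required strict inequality holds for small $\delta>0$.

Fix such a $\delta$. The inequality persists for $Q_0=Q+\varepsilon I$ with $\varepsilon>0$ small. The continued solutions are positive definite, so by Lemma 1(a) they are the steady states. ∎
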